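# Compressing the Features of Lipschitz Mean-Aggregation GNNs over Undirected Graphs down to the Threshold Rank

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

GNN training systems compress node features heavily, on the grounds that every round of aggregation cancels part of the error. We ask how many bits are really needed. We study $L$-layer mean-aggregation networks with arbitrary 1-Lipschitz node maps on undirected graphs. Features have dimension $d$ and norm at most one, and both features and errors are measured in degree-weighted root mean square.

Let $r$ count the eigenvalues of the $L$-step random walk that exceed $\tau$ in absolute value, adjusted for self terms if the layers have them. We prove that $O(dr/\tau^2)$ bits *in total* preserve the output of any one network to within $3\tau$. For a family of $2^p$ networks, a single code of $O(d(r+k)/\tau^2)$ bits preserves all their outputs to within $O(\tau\log k)$, where $k=p+\log_2(rd/\tau)+4$. The weights may therefore be trained on the compressed features. Graph size, depth and width enter only through $r$ and $p$.

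Conversely, on every graph some linear network needs $dr/2$ bits at error $\tau/2$. Some graphs and families need $\Omega(d(r+p)/\tau^2)$ bits at small error $\tau$, provided $d$ and $r+p$ are at least logarithmic in the other parameters. The upper bounds are existence results. For fixed depth we also give a polynomial-time scheme with a larger overhead.

## 1 INTRODUCTION

Node features make up most of a large graph dataset, and moving them to the GPU is a major cost of GNN training. Ma et al. [1] showed that their system F²CGT can compress features by a factor of up to 128 with little loss of accuracy. It keeps seed nodes at higher precision than other nodes. Their explanation is that independent rounding errors shrink at every aggregation. The precursor system BiFeat [2] relates this gain to the size of the $L$-hop neighborhoods, and expects the effect of rounding to become negligible with depth.

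This leaves the underlying question open. **How many bits of the features does a GNN need, and which property of the graph decides that number?** The analyses in [1, 2] assume independent errors and very wide networks, and give no lower bound. Results on graph signal quantization [3–5] concern linear filters or bandlimited signals.

For the linear model $P^LX$, where $P$ is the random-walk matrix, the answer is classical: store the components of $X$ along the eigenvectors that survive $L$ steps. The number of such eigenvectors is a *threshold rank*. This scheme fails for nonlinear networks, since an activation can turn a discarded high-frequency component into a low-frequency one.

In this paper we show that the same threshold rank nevertheless governs every mean-aggregation network with 1-Lipschitz node maps on an undirected graph. Our main contributions, all in this setting, are the following:

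- **A structure theorem.** Up to error $\tau$, the outputs of such a network form a set of Gaussian width at most $\sqrt{dr}$, at any depth and width (Theorem 3.3). So $O(dr/\tau^2)$ bits suffice, which can be far less than one bit per node.
- **A code that supports training.** One codebook serves all $2^p$ networks of a family. The cost of the family is *added* to $r$, and the error grows by a logarithmic factor (Theorem 3.4). No independence of errors is assumed.
- **Lower bounds.** The threshold rank is necessary on every graph. The rate $d(r+p)/\varepsilon^2$ is optimal in the worst case up to a factor $\log^2(r+p)$, under mild conditions on the parameters (Theorem 3.5).
- **A justification of two-level compression.** A strong self term can make the features incompressible. This obstruction disappears when each seed uses its own exact row (Corollary 3.7).

## 2 BACKGROUND AND MOTIVATION

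### 2.1 Message Passing with Mean Aggregation

Let $G$ be an undirected graph with $N$ nodes, none isolated. Nonnegative edge weights and loops are allowed. Let $P$ be its random-walk matrix, and let $\pi$ be the probability distribution proportional to the degrees. For vector-valued signals on the nodes, put
$$\langle f,f'\rangle=\sum_v\pi(v)\,f(v)\cdot f'(v),\qquad \|f\|^2=\langle f,f\rangle .$$
The operator $P$ is self-adjoint for this inner product. It has eigenvalues $\lambda_j\in[-1,1]$ and orthonormal eigenfunctions $\varphi_j$. We write $|\cdot|$ for Euclidean norms, and $C,c$ for positive absolute constants that may change from line to line.

The features $X=(x_v)_v$ range over $\mathcal X=\{X\in\mathbb R^{N\times d}:\|X\|\le1\}$. A *network* $F$ starts from $h^0=X$ and computes, for $0\le \ell<L$,
$$m^\ell(u)=M_{\ell,u}\big(h^\ell(u)\big),\qquad h^{\ell+1}(v)=\sigma_{\ell,v}\Big(\alpha_\ell\,S_{\ell,v}\big(h^\ell(v)\big)+\beta_\ell\,(Pm^\ell)(v)\Big). \tag{1}$$
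Its output is $F(X)=h^L$. Here $\alpha_\ell\in[0,1]$ and $\beta_\ell=1-\alpha_\ell$, and the layer widths are arbitrary finite numbers. We call $(\alpha_0,\dots,\alpha_{L-1})$ the *profile* of $F$.

The profile defines a gain function and a threshold rank:
$$\Gamma(t)=\prod_{\ell<L}(\alpha_\ell+\beta_\ell t),\qquad r(\tau)=\#\{j:\Gamma(|\lambda_j|)>\tau\}.$$
Without self terms, $r(\tau)=\#\{j:|\lambda_j|^L>\tau\}$. For $\tau<1$ we always have $r(\tau)\ge1$.

### 2.2 Offline Feature Compression

As in [1], compression precedes training. The encoder knows the graph, the features and a family $\Theta$ of networks. It knows neither the labels nor the network that training will select.

Let $B(\Theta,\varepsilon)$ be the least value of $\log_2|\mathcal C|$ over codebooks $\mathcal C\subset\mathcal X$ such that every $X\in\mathcal X$ has an $X'\in\mathcal C$ with
$$\|F(X)-F(X')\|\le\varepsilon\quad\text{for all }F\in\Theta .$$
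The codebook does not depend on $X$, and only the index of $X'$ is stored. The network runs on $X'$ unmodified, and $X'$ need not be close to $X$. Our lower bounds also hold for deterministic schemes whose decoder is an arbitrary function of $F$ and the stored index.

### 2.3 Goals and Challenges

**Observations.** Independent errors do not keep cancelling in a nonlinear network. Take a simple $D$-regular graph, $d=1$ and $X=0$, and let $X'$ have independent uniform entries $\pm\delta$. The linear network $P^L$ has mean squared error $\delta^2c_L^2$, where
$$c_L^2=\operatorname{tr}(P^{2L})/N .$$
Now take $F(X)=P^{L-1}\mathrm{ReLU}(PX)$. The operator $P$ preserves means, and a sum of $D$ random signs has mean absolute value at least $\sqrt{D/3}$. Hence
$$\mathbb E\|F(X')-F(X)\|\ge\delta/\sqrt{12D}\qquad\text{for every }L .$$
One activation converts the noise into a bias that later layers cannot remove. Our goal is to recover the benefit of depth by encoding the nodes jointly.

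**Challenges.** First, activations move information between frequencies, so no eigenspace of $X$ can simply be dropped. Second, a constant-factor loss per layer would make the bounds exponential in $L$. Third, the trained weights depend on $X'$, so the guarantee must hold for all networks in the family at once.

## 3 SPECTRAL BOUNDS ON FEATURE COMPRESSION

### 3.1 Design Rationale

The low-frequency part of the *input* does not determine the output. The low-frequency parts of the *messages at all layers* do, up to error $\tau$, because any remaining discrepancy contracts at every layer.

These low-frequency parts are complicated functions of $X$, and they can have arbitrarily many coordinates. We therefore measure them by Gaussian width. For a bounded map $H$ from $\mathcal X$ to a finite-dimensional inner product space, let
$$w(H)=\mathbb E\sup_{X\in\mathcal X}\langle\gamma,H(X)\rangle ,$$
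where $\gamma$ is a standard Gaussian vector of that space. Gaussian width passes through averages and 1-Lipschitz maps with constant one. This is why nothing is lost per layer.

### 3.2 Theoretical Accuracy Analysis

**Assumption 3.1 (Nonexpansive node maps).** *All maps $M_{\ell,u}$, $S_{\ell,v}$ and $\sigma_{\ell,v}$ are 1-Lipschitz.*

**Remark.** This assumption is in force from now on, and it fixes the unit of error. Suppose the self and neighbor weights of a mean-aggregation GraphSAGE model [6] with ReLU have spectral norms at most $a_\ell\alpha_\ell$ and $a_\ell\beta_\ell$. After rescaling, the model has the form (1), with errors measured relative to $\prod_\ell a_\ell$. A GCN [7] with symmetric normalization has the form (1) after its state at $v$ is divided by $\sqrt{\pi(v)}$. Attention and max aggregation are not covered.

**Assumption 3.2 (Finite family).** *$\Theta$ consists of at most $2^p$ networks with a common profile.*

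**Remark.** One may take $p$ to be the number of bits in a model checkpoint. An infinite family can be replaced by a $\tau$-net for the distance $\sup_X\|F(X)-F'(X)\|$, at an extra error of $2\tau$.

**Theorem 3.3 (One network).** *Fix a graph, a profile and $\tau\in(0,1)$, and let $r=r(\tau)$. Every network $F$ with this profile has a continuous surrogate $\tilde F$ with*
$$\sup_{X\in\mathcal X}\|F(X)-\tilde F(X)\|\le\tau .$$
*For any such networks $F_1,\dots,F_s$, with repetitions allowed, the surrogates satisfy*
$$w\big((\tilde F_1,\dots,\tilde F_s)\big)\le\sqrt{s\,d\,r}. \tag{2}$$
*In particular, $B(\{F\},3\tau)\le Cdr/\tau^2$.*

**Theorem 3.4 (A family of networks).** *Under Assumption 3.2, let $\tau\in(0,1)$, $r=r(\tau)$ and $k=p+\log_2(rd/\tau)+4$. Then*
$$B\big(\Theta,\;C\tau\log k\big)\le \frac{C\,d\,(r+k)}{\tau^2}.$$

**Theorem 3.5 (Lower bounds).**

*(a) For every graph, profile and $\varepsilon>0$, one of the two linear networks $F_\pm=\prod_\ell(\alpha_\ell I\pm\beta_\ell P)$ satisfies $B(\{F_\pm\},\varepsilon)\ge d\,r(2\varepsilon)/2$.*

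*(b) Let $r,p,d,L$ be positive integers and let $0<\varepsilon\le c$. Suppose that $d\ge C\log((r+p)/\varepsilon)$ and $r+p\ge C\log(d/\varepsilon)$. Then there are a graph and a family $\Theta$ of at most $2^p$ depth-$L$ networks without self terms, such that $r(\tau)=r$ for all $\tau\in(0,1)$ and*
$$B(\Theta,\varepsilon)\ge c\,d\,(r+p)/\varepsilon^2 .$$
*These networks use the same maps at all nodes, and the hard inputs satisfy $|x_v|\le1$ for all $v$.*

**Remark.** On every graph and for every $\varepsilon\in(0,1)$, Theorems 3.3 and 3.5(a) give
$$\tfrac12\,d\,r(2\varepsilon)\;\le\;\sup_F B(\{F\},\varepsilon)\;\le\;C\,d\,r(\varepsilon/3)/\varepsilon^2 , \tag{3}$$
where $F$ ranges over the networks with the given profile. Thus nonlinearity and unlimited width cost at most a factor $O(\varepsilon^{-2})$ over linear propagation at comparable accuracy, whatever the depth. Part (b) shows that this factor cannot be removed. Under the hypotheses of (b), Theorem 3.4 with $\tau=\varepsilon/(C\log(r+p))$ matches the lower bound up to $O(\log^2(r+p))$.

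### 3.3 Training and Two-level Compression

Let the seeds follow a probability distribution $\mu\le\kappa\pi$. Define
$$\mathrm{Loss}(F,X)=\sum_v\mu(v)\,\mathrm{loss}_v\big(F(X)(v)\big),$$
where each $\mathrm{loss}_v$ is $K$-Lipschitz. Softmax cross-entropy has $K=\sqrt2$.

**Corollary 3.6 (Training).** *Let $X'$ be the codeword of $X$ in Theorem 3.4, and let $\varepsilon=C\tau\log k$. For every choice of labels, if $\hat F\in\Theta$ minimizes $\mathrm{Loss}(\cdot,X')$ over $\Theta$ to within $\delta$, then*
$$\mathrm{Loss}(\hat F,X)\le\min_{F\in\Theta}\mathrm{Loss}(F,X)+\delta+2K\sqrt\kappa\,\varepsilon .$$

*Proof.* By Cauchy–Schwarz, $|\mathrm{Loss}(F,X)-\mathrm{Loss}(F,X')|\le K\sqrt\kappa\,\varepsilon$ for all $F\in\Theta$. Apply this to $\hat F$ and to a minimizer for $X$. ∎

If $\prod_\ell\alpha_\ell>2\varepsilon$, then $r(2\varepsilon)=N$, and Theorem 3.5(a) forces $Nd/2$ bits. The cause is the path from each node's own feature to its output, which is the path that the two-level design of [1] protects.

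Define the *two-level output* $F(X|X')(v)=y^L(v)$ by $y^0(v)=x_v$ and
$$y^{\ell+1}(v)=\sigma_{\ell,v}\Big(\alpha_\ell S_{\ell,v}\big(y^\ell(v)\big)+\beta_\ell\,\big(Pm^\ell(X')\big)(v)\Big).$$
Evaluating it at a seed $v$ requires only $X'$ and the exact row $x_v$.

**Corollary 3.7 (Two levels).** *Under Assumption 3.2, with any profile, let $\tau\in(0,1)$, $r_1=\#\{j:|\lambda_j|>\tau\}$ and $k=p+\log_2(r_1d/\tau)+4$. There is a code of $CLd(r_1+k)/\tau^2$ bits with*
$$\|F(X)-F(X|X')\|\le C\tau\log k\qquad\text{for all }X\in\mathcal X,\ F\in\Theta .$$
*On an unweighted graph, $r_1\le\tau^{-2}\sum_v1/\deg(v)$.*

*Proof.* The map $X\mapsto Pm^\ell(X)$ is a network with profile $(\alpha_0,\dots,\alpha_{\ell-1},0)$. Its gain at $t$ is at most $t$, so its threshold rank is at most $r_1$. Apply Theorem 3.4 for each $\ell<L$. Group the inputs by their $L$ codewords and choose one representative $X'$ in each group.

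Then $\|Pm^\ell(X)-Pm^\ell(X')\|\le\eta:=2C\tau\log k$ for all $\ell$ and $F$. The errors $e_\ell=\|y^\ell-h^\ell\|$ satisfy $e_0=0$ and $e_{\ell+1}\le\alpha_\ell e_\ell+\beta_\ell\eta$, so $e_L\le\eta$. Finally, by the AM–GM inequality,
$$\tau^2r_1\le\operatorname{tr}P^2=\sum_v\sum_{u\sim v}\frac1{\deg(u)\deg(v)}\le\sum_v\frac1{\deg(v)}. \qquad∎$$

## 4 DESIGN AND ANALYSIS OF THE CODES

### 4.1 Overview

Sections 4.2 and 4.3 prove Theorem 3.3, and Section 4.4 proves Theorem 3.4. We use three standard facts.

- **(G1) Sudakov–Fernique** [8, Theorem 2.2.3]. Suppose two almost surely bounded Gaussian processes have the same mean function, and every increment of the first has at most the variance of the corresponding increment of the second. Then the expected supremum of the first is at most that of the second. In particular, $w(\Psi\circ H)\le\mathrm{Lip}(\Psi)\,w(H)$.
- **(G2) Sudakov minoration** [9]. A subset of $H(\mathcal X)$ with pairwise distances at least $\eta$ has at most $\exp(Cw(H)^2/\eta^2)$ points.
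- **(G3) Gaussian concentration** [9]. If $\Phi$ is $a$-Lipschitz, then $\Phi(\gamma)\le\mathbb E\Phi(\gamma)+a\sqrt{2t}$ with probability at least $1-e^{-t}$.

### 4.2 Peeling the Layers

**Lemma 4.1.** *Let $F_1,\dots,F_s$ have a common profile, with states $h_i^\ell$. Fix $\ell$, and let $f_i(X)(u)=\Psi_{i,u}(h_i^\ell(u))$ for 1-Lipschitz maps $\Psi_{i,u}$. Let $\xi_1,\dots,\xi_s$ be independent centered Gaussian signals with $\operatorname{Cov}\xi_i(u)\preceq b_i(u)^2I$. Correlations between different nodes are arbitrary. Then*
$$\mathbb E\sup_{X\in\mathcal X}\sum_i\langle\xi_i,f_i(X)\rangle\le\Big(d\sum_i\|b_i\|^2\Big)^{1/2}.$$

*Proof.* Define functions of $X$ by $q^0(v)=|x_v|^2$ and $q^{\ell+1}=\alpha_\ell q^\ell+\beta_\ell Pq^\ell$. Since $\pi$ is stationary,
$$\sum_v\pi(v)q^\ell(v)=\|X\|^2\le1 .$$
Fix $t>0$ and $b\in\mathbb R^s$, and let the $g_i$ be independent standard Gaussian vectors of the appropriate dimensions. We claim that for all $\ell$ and $v$,
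$$U_\ell(v):=\mathbb E\sup_X\Big[\sum_ib_i\,g_i\cdot h_i^\ell(v)-t\,q^\ell(v)\Big]\le\frac{d|b|^2}{4t}. \tag{4}$$

For $\ell=0$, put $g=\sum_ib_ig_i$. Then $g\cdot x-t|x|^2\le|g|^2/(4t)$ and $\mathbb E|g|^2=d|b|^2$, which gives (4).

To bound $U_{\ell+1}(v)$, first remove the maps $\sigma_{\ell,v}$ of all $s$ networks by (G1). This leaves the mean function $-tq^{\ell+1}(v)$ unchanged. The bracket becomes
$$\alpha_\ell\Big[\sum_ib_i\,g_i\cdot S^{(i)}_{\ell,v}(h_i^\ell(v))-tq^\ell(v)\Big]+\beta_\ell\sum_uP(v,u)\Big[\sum_ib_i\,g_i\cdot M^{(i)}_{\ell,u}(h_i^\ell(u))-tq^\ell(u)\Big].$$
Take the supremum in each bracket separately, and remove the maps $S$ and $M$ by (G1). This gives
$$U_{\ell+1}(v)\le\alpha_\ell U_\ell(v)+\beta_\ell\sum_uP(v,u)U_\ell(u),$$
and (4) follows by induction.

For the lemma itself, we have
$$\sup_X\sum_i\langle\xi_i,f_i(X)\rangle\le t+\sum_u\pi(u)\sup_X\Big[\sum_i\xi_i(u)\cdot f_i(X)(u)-tq^\ell(u)\Big].$$
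By (G1), the expected supremum at $u$ is at most $U_\ell(u)$ with $b=(b_i(u))_i$. The total is therefore at most $t+d\sum_i\|b_i\|^2/(4t)$. Optimize over $t$. ∎

### 4.3 The Surrogate Network

*Proof of Theorem 3.3.* Every network is 1-Lipschitz for $\|\cdot\|$. If $\Gamma(0)>\tau$, then $r=N$ and we take $\tilde F=F$. In that case (2) follows from (G1), because $(F_1,\dots,F_s)$ is $\sqrt s$-Lipschitz and $\mathcal X$ is a unit ball of dimension $Nd$.

Otherwise, let $\lambda\in[0,1)$ be the largest number with $\Gamma(\lambda)\le\tau$. Exactly $r$ eigenvalues satisfy $|\lambda_j|>\lambda$. Write $P=Q+R$, where $Q$ is obtained by clipping the eigenvalues of $P$ to $[-\lambda,\lambda]$. Then $\|Q\|\le\lambda$, and the eigenvalues $\nu_j$ of $R$ satisfy
$$\sum_j\nu_j^2\le(1-\lambda)^2r .$$
Put $\rho_\ell=\alpha_\ell+\beta_\ell\lambda$, so that $1-\rho_\ell=\beta_\ell(1-\lambda)$.

**Construction.** Let $\sigma_\ell,S_\ell,M_\ell$ act node by node. Set $\tilde h^0=0$ and
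$$\tilde h^{\ell+1}=\sigma_\ell\Big(\alpha_\ell S_\ell(\tilde h^\ell)+\beta_\ell\,QM_\ell(\tilde h^\ell)+\beta_\ell\,Rm^\ell\Big),\qquad\tilde F(X)=\tilde h^L . \tag{5}$$
Here $m^\ell=m^\ell(X)$ is the message of the true network. The surrogate depends on $X$ only through the signals $Rm^\ell$.

**Accuracy.** The true states satisfy the same recursion (5), started from $h^0=X$. Hence $\|\tilde h^{\ell+1}-h^{\ell+1}\|\le\rho_\ell\|\tilde h^\ell-h^\ell\|$, and
$$\|\tilde F(X)-F(X)\|\le\Gamma(\lambda)\|X\|\le\tau .$$

**Width.** A standard Gaussian signal has the form $\gamma=\sum_j\varphi_jg_j$ with independent standard Gaussian vectors $g_j$. So $(R\gamma)(u)$ has covariance $\chi(u)I$, where
$$\chi(u)=\sum_j\nu_j^2\varphi_j(u)^2,\qquad\sum_u\pi(u)\chi(u)\le(1-\lambda)^2r .$$
Since $\langle\gamma_i,Rm_i^\ell\rangle=\langle R\gamma_i,m_i^\ell\rangle$, Lemma 4.1 with $\xi_i=R\gamma_i$ gives
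$$w\big((Rm_1^\ell,\dots,Rm_s^\ell)\big)\le(1-\lambda)\sqrt{sdr}.$$

Let $w_\ell=w((\tilde h_1^\ell,\dots,\tilde h_s^\ell))$. In (5), remove $\sigma_\ell$ by (G1) and use the subadditivity of $w$. The map $S_\ell$ is 1-Lipschitz and $QM_\ell$ is $\lambda$-Lipschitz, so (G1) yields
$$w_{\ell+1}\le\rho_\ell\,w_\ell+(1-\rho_\ell)\sqrt{sdr}.$$
As $w_0=0$, this proves (2).

**Codebook.** Choose a maximal set of inputs whose images under $\tilde F$ are pairwise at least $\tau$ apart. By (G2) it has at most $\exp(Cdr/\tau^2)$ elements. Every $X$ has an $X'$ in this set with $\|\tilde F(X)-\tilde F(X')\|<\tau$, and then $\|F(X)-F(X')\|\le3\tau$. ∎

### 4.4 One Codebook for a Whole Family

Encoding separately for each network would multiply the cost by $2^p$. We instead turn the family into scalar tests by random projection, and show that few tests can be shattered.

The counting step is a form of the argument of Rudelson and Vershynin [10], which builds on [11]. We include its proof. A set $A\subset\mathbb Z^T$ *shatters* a pair $(I,a)$, with $I\subset\{1,\dots,T\}$ and $a\in\mathbb Z^I$, if for every $\omega\in\{\pm1\}^I$ some $z\in A$ satisfies $\omega_i(z_i-a_i)\ge1$ for all $i\in I$.

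**Lemma 4.2.** *Let $J=\lceil\log_2\log_2(8T)\rceil$. Let $A\subset\{-b,\dots,b\}^T$ be nonempty, and suppose any two points of $A$ differ by more than $2J$ in some coordinate. If $A$ shatters no pair with $|I|=s$, then*
$$|A|\le\big(1+T(2b+1)\big)^{2s}.$$

*Proof.* Restrictions of shattered pairs are shattered, so $A$ shatters at most $(1+T(2b+1))^s$ pairs. We show by induction that every such separated set shatters at least $\sqrt{|A|}$ pairs. A singleton shatters the empty pair.

Let $|A|\ge2$, let $z$ be uniform on $A$, and let $\bar z_i$ be an integer median of $z_i$. For a coordinate $i$ and a choice of sign, put $u_j=\Pr[\pm(z_i-\bar z_i)\ge j]$. Then $u_1\le1/2$.

Suppose $u_{j+1}\le u_j^2$ for all $j\ge1$, all $i$ and both signs. Then $u_{J+1}\le2^{-2^J}\le1/(8T)$. So at least three quarters of $A$, and hence at least two points, lie within $J$ of $\bar z$ in every coordinate. This contradicts the separation.

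Therefore $u_{j+1}>u_j^2$ for some $i$, $j$ and sign, which by symmetry we take to be $+$. Put $\theta=\bar z_i+j$, $A_-=\{z\in A:z_i<\theta\}$ and $A_+=\{z\in A:z_i>\theta\}$. Both sets are nonempty, and
$$\sqrt{|A_-|}+\sqrt{|A_+|}=\big(\sqrt{1-u_j}+\sqrt{u_{j+1}}\big)\sqrt{|A|}\ge\sqrt{|A|}.$$

Every pair shattered by $A_-$ or $A_+$ is shattered by $A$. If both shatter $(I,a)$, then $i\notin I$, since otherwise $a_i<\theta$ and $a_i>\theta$. In that case $A$ also shatters the pair extended by $a_i=\theta$, which neither half shatters. So the number of pairs shattered by $A$ is at least the sum of the numbers for $A_-$ and $A_+$. ∎

*Proof of Theorem 3.4.* Let
$$\Delta(X,X')=\max_{F\in\Theta}\|\tilde F(X)-\tilde F(X')\| .$$
By (2) and (G2), each set $\tilde F(\mathcal X)$ splits into at most $\exp(Cdr/\tau^2)$ parts of diameter less than $\tau$. So every $\mathcal A\subset\mathcal X$ with pairwise $\Delta$-distances at least $\tau$ obeys the crude bound
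$$\ln|\mathcal A|\le C2^pdr/\tau^2\le C4^k .$$
Fix $n=\lceil e^{C_1k}\rceil$, with the absolute constant $C_1$ so large that $ne^{-2k}\ge2\ln|\mathcal A|+2$ for all such sets. Put $T=n|\Theta|$ and take $J$ from Lemma 4.2. Then $\ln T\le Ck$ and $J\le C\log k$.

For an absolute constant $C_2\ge1$ chosen below, define
$$s=\Big\lceil\frac{d(r+k)}{\tau^2k}\Big\rceil,\qquad\delta=C_2\tau\sqrt k,\qquad\eta=(2J+1)C_2\tau .$$
Let $\mathcal A$ be a maximal set with pairwise $\Delta$-distances at least $\eta$. It is a codebook for $\Theta$ with error at most $\eta+2\tau\le C\tau\log k$. It remains to bound its size.

List the networks as $F_1,\dots,F_T$, each member of $\Theta$ appearing $n$ times. Draw independent standard Gaussian signals $\gamma_i$, and define the tests
$$y_i(X)=\langle\gamma_i,\tilde F_i(X)-\tilde F_i(0)\rangle .$$

**Step 1: The tests separate $\mathcal A$.** A standard normal variable $g$ satisfies $\Pr[|g|\ge\sqrt k]\ge e^{-2k}$ for $k\ge4$. So a given pair of points of $\mathcal A$ has $|y_i(X)-y_i(X')|\ge\eta\sqrt k$ for some $i$, except with probability $\exp(-ne^{-2k})$. By the choice of $n$, this holds for all pairs except with probability $e^{-2}$.

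**Step 2: The tests are bounded.** Since $y_i(0)=0$, (2) gives $\mathbb E\sup_X|y_i(X)|\le2\sqrt{dr}$. By Markov's inequality, $\sup_X|y_i(X)|\le8T\sqrt{dr}$ for all $i$, except with probability $1/4$.

**Step 3: Any $s$ tests have a small Rademacher average.** For $|I|=s$ and a tuple of signals $\psi=(\psi_i)_{i\in I}$, put $|\psi|^2=\sum_i\|\psi_i\|^2$ and
$$\Phi_I(\psi)=\mathbb E_\omega\sup_X\sum_{i\in I}\omega_i\langle\psi_i,\tilde F_i(X)\rangle ,$$
where the $\omega_i$ are independent uniform signs. This is a seminorm in $\psi$.

Replacing each $\tilde F_i$ by $F_i$ changes $\Phi_I(\psi)$ by at most $\tau\sqrt s\,|\psi|$. By Jensen's inequality, the resulting average is at most twice the same average with standard normal variables $g_i$ in place of the signs. Lemma 4.1 applies with $\xi_i=g_i\psi_i$ and $b_i(u)=|\psi_i(u)|$. Using $s\ge d/\tau^2$, we obtain
$$\Phi_I(\psi)\le\big(2\sqrt d+\tau\sqrt s\big)|\psi|\le3\tau\sqrt s\,|\psi| .$$
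Thus $\Phi_I$ is $3\tau\sqrt s$-Lipschitz.

By the symmetry of the $\gamma_i$, the bound (2) and $s\ge dr/(\tau^2k)$,
$$\mathbb E\,\Phi_I\big((\gamma_i)_{i\in I}\big)\le\sqrt{sdr}\le s\tau\sqrt k .$$
Apply (G3) with $t=s\ln T+2$, and take a union bound over the at most $T^s$ sets $I$. Except with probability $e^{-2}$,
$$\Phi_I\big((\gamma_i)_{i\in I}\big)\le C_3\,s\tau\sqrt k\qquad\text{whenever }|I|=s. \tag{6}$$
The constant $C_3\ge1$ does not depend on $C_2$, and we set $C_2=3C_3$.

**Step 4: Counting.** Since $2e^{-2}+1/4<1$, we can fix signals $\gamma_i$ for which all three steps succeed. Put $z_i(X)=\lfloor y_i(X)/\delta\rfloor$.

By Step 1, the vectors $z(X)$ for distinct $X\in\mathcal A$ differ in some coordinate by more than $\eta\sqrt k/\delta-1=2J$. By Step 2, their entries are bounded by $b=\lceil8T\sqrt{dr}/\delta\rceil\le e^{Ck}$.

Suppose $z(\mathcal A)$ shatters $(I,a)$ with $|I|=s$. Then for every $\omega$ some $X$ satisfies
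$$\omega_i\big(y_i(X)-\delta(a_i+\tfrac12)\big)\ge\delta/2\qquad\text{for all }i\in I .$$
Sum over $i$ and average over $\omega$. The terms that do not depend on $X$ have mean zero, so $\Phi_I((\gamma_i)_{i\in I})\ge s\delta/2$. This contradicts (6).

Lemma 4.2 now gives $\ln|\mathcal A|\le Csk\le Cd(r+k)/\tau^2$. ∎

### 4.5 A Polynomial-time Variant

The proofs above do not construct their codebooks efficiently. At fixed depth, the surrogate gives an explicit scheme that only discards rows. Its size is still linear in $r(\tau)$, but its overhead is exponential in $L$.

**Proposition 4.3.** *Fix a graph, a profile and $\tau\in(0,1)$. There is a random set of at most $r(\tau)(2L/\tau)^{CL}$ nodes, drawn without seeing $X$ or $F$, with the following property. For every fixed $X\in\mathcal X$ and network $F$ with this profile, a decoder that reads only these rows returns $\hat Y$ with $\mathbb E\|\hat Y-F(X)\|^2\le16\tau^2$. Given the eigendecomposition of $P$, for fixed $L$ it uses a number of arithmetic operations and node-map evaluations polynomial in $N$, the widths and $1/\tau$.*

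*Proof.* If $\Gamma(0)>\tau$, keep all rows. Otherwise use the notation of Section 4.3. Subtracting the states computed at $X=0$ gives a network whose node maps all fix the origin. So we may assume $\|m^\ell\|\le1$.

Estimate $h^\ell(u)$ by recursive neighbor sampling, with $b=\lceil L^4/\tau^2\rceil$ independent neighbors per aggregation. Let $e_\ell$ be the root mean square error over the sampling and over $u\sim\pi$. Sampling the true messages contributes at most $b^{-1/2}$, and averaging does not increase inherited errors. Thus $e_{\ell+1}\le e_\ell+b^{-1/2}$, and $e_\ell\le\tau/L$. Let $\hat m^\ell(u)$ be the resulting estimate of the message.

Put $K_u=\sum_j\nu_j\varphi_j(u)\varphi_j$ and $Z=\sum_u\pi(u)\chi(u)\le r$. Then $Rf=\sum_u\pi(u)K_uf(u)$ and $\|K_u\|^2=\chi(u)$. Draw $u$ with probability $\pi(u)\chi(u)/Z$, and form
$$\frac{Z}{\chi(u)}\,K_u\,\hat m^\ell(u).$$
Its mean is within $\tau/L$ of $Rm^\ell$, and its second moment is at most $4r$. The average of $n=\lceil rL^2/\tau^2\rceil$ independent copies therefore has root mean square error at most $3\tau/L$.

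Substitute these averages for $Rm^\ell$ in (5). The output changes by at most the sum of the $L$ errors, so the total root mean square error is at most $4\tau$. At most $Ln(b+1)^{L-1}$ rows are read. ∎

## 5 EVALUATION OF THE BOUNDS

The evaluation is analytical. We prove Theorem 3.5 and then apply the bounds to specific graphs.

### 5.1 Every Graph

*Proof of Theorem 3.5(a).* The network $F_+$ multiplies $\varphi_j$ by $\Gamma(|\lambda_j|)$ when $\lambda_j\ge0$, and $F_-$ does so when $\lambda_j\le0$. For one of them, the image of $\mathcal X$ therefore contains a ball of radius $2\varepsilon$ in a subspace of dimension $n\ge d\,r(2\varepsilon)/2$. Project the decoded outputs onto this subspace. The $\varepsilon$-balls around them cover that ball, so by volume there are at least $2^n$ of them. ∎

### 5.2 Worst-case Graphs

*Proof of Theorem 3.5(b).* Take $r$ disjoint cliques with loops, each with $n\le(r+p)/\varepsilon^2$ nodes. Then $P$ averages over cliques, $P^2=P$, and $r(\tau)=r$. We use networks $F(X)=P\,M(X)$, in which every map other than the first message map $M$ is the identity.

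By volume, the unit ball of $\mathbb R^d$ contains a set $Z$ of $2^d$ points at pairwise distance at least $1/2$. By the assumption on $d$, it contains disjoint alphabets $Z_1,\dots,Z_n$ of size $q=2^{\lfloor d/2\rfloor}$. The $j$th node of each clique takes its feature from $Z_j$. We define $M$ on $Z$ and extend it to $\mathbb R^d$ with the same Lipschitz constant, by Kirszbraun's theorem.

For every length $t$, a greedy choice gives at least $q^t/(2^tq^{t/2})\ge2^{dt/8}$ words that pairwise differ in at least $t/2$ positions. It suffices to make every two words have outputs more than $2\varepsilon$ apart under some network, since they then need different stored indices.

**Case $r\ge p$.** Take $n=\lfloor1/(64\varepsilon^2)\rfloor$ and words of length $t=rn$. Let $M(z)=e_z/\sqrt8$, where the $e_z$ are orthonormal. This map is 1-Lipschitz on $Z$.

Each differing position adds $1/(4n^2)$ to the squared distance between the outputs on its clique. On average a clique has at least $n/2$ differing positions. Hence
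$$\|F(X)-F(X')\|^2\ge1/(8n)>4\varepsilon^2,$$
and at least $drn/8$ bits are needed.

**Case $p>r$.** Take $a=\lfloor1/(400\varepsilon^2)\rfloor$, $b=\lfloor p/8\rfloor$ and $n=ab$. Use words of length $n$, repeated on every clique. Draw $2^p$ networks independently, choosing each value $M(z)$ independently and uniformly from $\{\pm1/4\}$. These maps are 1-Lipschitz on $Z$.

For two words and one network, the difference of the outputs is $1/(4n)$ times a sum of at least $n$ independent signs. Split the signs into $b$ blocks of size at least $a$. By the Paley–Zygmund inequality and symmetry, each block sum is at least $\sqrt a/2$ with probability at least $3/32$. So with probability at least $16^{-b}\ge2^{-p/2}$, the outputs differ by at least $1/(8\sqrt a)>2\varepsilon$.

All $2^p$ networks fail on a given pair with probability at most $\exp(-2^{p/2})$. There are at most $2^{dn}$ pairs. Since $p\ge(C/2)\log(d/\varepsilon)$, we have $dn\le dp/\varepsilon^2<2^{p/2}$. Thus some family separates all pairs, and it needs at least $dn/8$ bits.

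In both cases the bound is at least $cd(r+p)/\varepsilon^2$. ∎

### 5.3 Impact of Depth

In these examples the layers have no self terms.

**Sparse community graphs.** Suppose all but $r_0$ eigenvalues have absolute value at most $\lambda<1$. Then $r(\tau)\le r_0$ for every $\tau\ge\lambda^L$. One network therefore needs a number of bits independent of $N$, down to errors exponentially small in $L$. By Section 2.3, independent errors of fixed size cannot reach such accuracy on bounded-degree graphs.

**Two-dimensional tori.** On a square torus the eigenvalues are $(\cos a+\cos b)/2$, with $(a,b)$ ranging over a regular grid of $N$ frequencies. Those with $|\lambda_j|^L>\tau$ lie near the two extrema, within a radius of order $L^{-1/2}$. So $r(\tau)=\Theta(1+N/L)$ for fixed $\tau$. By (3), at any fixed error below $1/2$ the worst single network needs $\Theta(d(1+N/L))$ bits. For $L\le\sqrt N$ the saving is a factor of order $L$, although an $L$-hop neighborhood has order $L^2$ nodes.

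**Arbitrary graphs.** We always have $r(\tau)\le Nc_L^2/\tau^2$. So $O(c_L^2/\varepsilon^4)$ bits per feature coordinate suffice for any one network. The cancellation factor $c_L$ of the linear model thus does bound the storage of nonlinear models, once the nodes are encoded jointly.

## 6 RELATED WORKS

F²CGT [1] and BiFeat [2] supply the question studied here and the idea that compressibility should improve with depth. The special role of seeds comes from [1]. Their theorems bound the training loss of wide networks under independent rounding errors. Our results bound bit counts and hold uniformly over the weights, but do not address the convergence of gradient descent.

Maly and Veselovska [3], Krahmer et al. [4] and Li et al. [5] quantize bandlimited graph signals for linear reconstruction. Puy et al. [12] sample such signals by leverage scores. Proposition 4.3 combines that idea with the neighbor sampling of [6].

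Joly and Keriven [13] prove spectral guarantees for GNNs on coarsened graphs. They assume that the activation preserves a low-frequency subspace, and report no example of this beyond the identity. The later propagation guarantee in [14] also concerns signals in a preserved subspace. Oversmoothing theorems such as that of Oono and Suzuki [15] show collapse toward a subspace that the activation preserves. Theorem 3.3 needs no invariant subspace and applies at every spectral threshold.

Several proof ideas come from elsewhere. Threshold rank was brought to graph algorithms by Arora, Barak and Steurer [16]. Driving a copy of a system with its true low modes, as in (5), is the method of determining modes in fluid dynamics [17, 18]. Layerwise contraction is standard in generalization theory [19, 20], where the supremum is over weights rather than inputs. The quadratic penalty in (4) resembles offset complexities [21]. The second case of Theorem 3.5(b) is in the spirit of lower bounds for sketches of counting queries [22].

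## 7 CONCLUSION

For mean-aggregation networks with 1-Lipschitz node maps on undirected graphs, the threshold rank of linear propagation also controls the feature storage of nonlinear models. On every graph it bounds the storage of the worst single network from both sides, up to a factor $O(\varepsilon^{-2})$ and a constant factor in the threshold. For families of $2^p$ networks, the worst-case rate is $d(r+p)/\varepsilon^2$ up to logarithmic factors, in the parameter range of Theorem 3.5(b). Efficient codes that reach this rate, and extensions to attention, remain open.
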